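# A Kotlarski theorem for multiplicative censoring with unknown additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ units is measured twice according to $Z_{ij}=X_iU_{ij}+V_{ij}$, with independent variables and identically distributed errors of each type. The $X_i$ are positive with density $f$, the $U_{ij}$ are positive, and all three laws are unknown. With no tail or regularity condition on $V$, we prove that the law of a pair determines $f$ up to scale in two classes. In the first, $f$ is lower semicontinuous, the law of $\log U$ is smooth at infinity but singular somewhere, and the characteristic function of $XU$ is asymptotic to a multiple of a given power. When $\mathbb E(1/X)<\infty$, this covers a nonparametric family containing all $\beta(1,k)$ censoring laws. In the second, the location of $V$ is fixed, and either $\log U$ is bounded or $\mathbb E\exp((XU)^{1+\epsilon})<\infty$ for some $\epsilon>0$. Exponential $U$ shows that neither the singularity nor the condition $\epsilon>0$ can be removed. For $U\sim\beta(1,k)$ with $k$ a known integer, we build an explicit estimator which does not use the law of $V$. Under moment conditions, it attains the rate $n^{-2s/(2s+2k+2r+1)}$ on Sobolev balls of index $s>1/2$, for ordinary smooth noise of order $r$. For integer $r\ge1$, this rate cannot be improved even with a known Gamma noise.

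## 1. Introduction

Suppose that $n$ units are each measured twice, the records being

$$Z_{ij}=Y_{ij}+V_{ij},\qquad Y_{ij}=X_iU_{ij},\qquad i=1,\dots,n,\quad j=1,2. \tag{1}$$

The $X_i$ are positive with density $f$. The $U_{ij}$ are positive and share one law, and the $V_{ij}$ are real and share one law. All these variables are independent. The target is $f$.

With one measurement, $V=0$ and uniform $U$, this is the multiplicative censoring of Vardi (1989). If $U$ has the $\beta(1,k)$ density $k(1-u)^{k-1}$ on $[0,1]$, then $Y$ has a $k$-monotone density with mixing density $f$ (Williamson (1956)). Other laws of $U$ are treated by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021). Belomestny, Comte and Genon-Catalot (2016) added a nonnegative noise $V$ to the $k$-monotone model and estimated $f$ in a Laguerre basis. Their work is our starting point. Their method requires both error laws, and with one measurement some such knowledge is unavoidable: if $V$ is itself a product $X'U'$, the two products can be exchanged.

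For a single type of error, replication removes this requirement. Kotlarski (1967) showed that the law of $(X+V_1,X+V_2)$ determines its components up to location when the characteristic functions do not vanish. Estimators are studied by Li and Vuong (1998) and Comte and Kappus (2015). The assumptions are relaxed by Evdokimov and White (2012) and Capitao-Miniconi et al. (2024), and Lewbel (2022) allows an unknown constant factor in front of $X$. Purely multiplicative errors reduce to this setting by taking logarithms.

No such reduction is available when both errors are present, a standard situation in analytical chemistry (Rocke and Lorenzato (1995)). The general theorem of Hu and Schennach (2008) allows errors that depend on $X$, but it uses three observed variables. The closest result we know for two variables is that of Gassiat, Le Corff and Lehéricy (2022). They remove an arbitrary noise with independent coordinates from a suitably dependent signal whose Laplace transform is entire of order less than 2. This excludes Gaussian tails for $X$, and so also the Gamma and lognormal examples of Belomestny et al. (2016).

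We prove three kinds of results.

* **Identification with all laws unknown.** Under assumptions (A1)–(A3) below, with a given exponent in (A3), a singularity in the law of $U$ identifies $f$ up to scale (Theorem 3.1). No condition is put on $V$ or on the upper tail of $X$. Without any smoothness, all three laws are identified up to scale when the location of $V$ is fixed and either $\log U$ is bounded or $\mathbb E\exp(Y^{1+\epsilon})<\infty$ (Theorem 3.2).
* **An obstruction.** If $U$ is exponential, which is the completely monotone case $k=\infty$, every $f$ can be confused with another latent law under suitable noises (Theorem 3.3).
* **Estimation at the known-noise rate.** For $U\sim\beta(1,k)$ with $k$ known, an explicit formula gives $f$. Under moment conditions, on Sobolev balls of index $s>1/2$ and for ordinary smooth noise of integer order, the resulting estimator attains the minimax rate of the problem with known Gamma noise (Corollary 4.1 and Theorem 4.2).

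The identification theorems are not a complete classification. For instance, lognormal $U$ is not covered. Rates are obtained only when the law of $U$ is known.

Section 2 eliminates the additive noise. Section 3 deals with identification and Section 4 with estimation, including a data-driven choice of the cutoff. The remaining proofs are gathered in Section 5.

## 2. About equivalent triples

### 2.1. Notation

We drop the index $i$. A *triple* $(X,U,V)$ consists of three laws as in (1). Two triples are *equivalent* if they give the same law to $(Z_1,Z_2)$. Objects attached to the second triple carry a tilde. The triple $(cX,U/c,V)$ is equivalent to $(X,U,V)$ for every $c>0$.

For a random variable $T$, we write $\varphi_T(t)=\mathbb Ee^{itT}$. For $\Re p,\Re q\ge0$, set

$$\mathcal L_U(p)=\mathbb Ee^{-pU},\qquad \mathcal L(p)=\mathbb Ee^{-pY},\qquad \Phi(p,q)=\mathbb Ee^{-pY_1-qY_2}=\mathbb E[\mathcal L_U(pX)\mathcal L_U(qX)].$$

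The $\mathbb L^2$-norm for Lebesgue measure is denoted by $\|\cdot\|$.

We often use *boundary uniqueness*: a function which is holomorphic in a half-pl, continuous up to its boundary and zero on a boundary interval vanishes identically. In particular, $\varphi_Y$ vanishes on no interval, so the laws of $Z$ and $Y$ determine that of $V$.

### 2.2. Elimination of the additive noise

**Lemma 2.1.** *For equivalent triples and $\Re p,\Re q\ge0$,*

$$\Phi(p,q)\tilde{\mathcal L}(p)\tilde{\mathcal L}(q)=\tilde\Phi(p,q)\mathcal L(p)\mathcal L(q). \tag{2}$$

*Proof.* For small imaginary $p,q$, the factors due to $V$ cancel in the ratio
$$\mathbb Ee^{-pZ_1-qZ_2}/(\mathbb Ee^{-pZ_1}\,\mathbb Ee^{-qZ_2}).$$
This gives (2) for such $p,q$. Apply boundary uniqueness in each variable in turn. □

This cancellation is also the first step of Gassiat et al. (2022). Here the positivity of $Y$ takes the place of their moment condition. Throughout Section 3 we put $w=\mathcal L/\tilde{\mathcal L}$, so that $\Phi(p,q)=w(p)w(q)\tilde\Phi(p,q)$.

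## 3. Identification of $f$ when the laws of $U$ and $V$ are unknown

### 3.1. Multiplicative errors with a singularity

We use the following assumptions.

**(A1)** $f$ is lower semicontinuous on $(0,\infty)$.

**(A2)** Outside some compact interval, the law of $\log U$ has a $C^\infty$ density whose derivatives of all orders are integrable. This law has no $C^\infty$ density on the whole line.

**(A3)** For some $\gamma>0$, $t^\gamma\varphi_Y(t)$ has a finite nonzero limit as $t\to+\infty$.

**(A4)** For the same $\gamma$, $u^{-\gamma}\mathbb P(U\le u)$ has a finite positive limit as $u\to0$, and $\mathbb EX^{-2\gamma}<\infty$.

Every piecewise continuous density has a version satisfying (A1). In (A2), the number, positions and orders of the singularities are unknown and may differ between triples.

**Theorem 3.1.** *Let two equivalent triples satisfy (A1)–(A3), with exponents $\gamma$ and $\tilde\gamma$. Assume that $\gamma=\tilde\gamma$, or that both triples satisfy (A4). Then $\tilde X\overset d=cX$ for some $c>0$.*

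*If moreover $U$ and $\tilde U$ are bounded and $X$ has moments of all orders, then $\tilde U\overset d=U/c$ and $\tilde V\overset d=V$.*

Let $\mathcal U$ be the set of compactly supported densities on $[0,\infty)$ which have bounded variation, are $C^\infty$ and positive on some interval $[0,u_0]$, and have no $C^\infty$ version on $(0,\infty)$. It contains $\beta(1,k)$ for every real $k\ge1$.

**Corollary 3.1.** *Among triples such that $U$ has a density in $\mathcal U$, (A1) holds and $\mathbb E(1/X)<\infty$, the law of $(Z_1,Z_2)$ determines $f$ up to scale.*

Indeed (A2) holds, and integration by parts gives

$$-it\varphi_Y(t)=f_U(0)\,\mathbb E(1/X)+\int_{(0,\infty)}\mathbb E(X^{-1}e^{ituX})\,df_U(u).$$

The integral tends to 0 by the Riemann–Lebesgue lemma and dominated convergence. So (A3) holds with $\gamma=1$.

The proof of Theorem 3.1 tests (2) on wave packets $y^{i\tau}\chi(y)$, a customary tool of microlocal analysis. For large $\tau$, the unknown factor $w$ acts on them as multiplication by a power of $y$. A purely multiplicative identity remains in the limit.

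Let $\mathcal D$ be the space of complex $C^\infty$ functions with compact support in $(0,\infty)$. Put

$$K\psi(x)=\mathbb E\psi(xU),\qquad \|g\|_f^2=\int|g|^2f,\qquad \delta=\tilde\gamma-\gamma.$$

By Mellin inversion, $\chi\in\mathcal D$ can be written $\chi(y)=\int\check\chi(\eta)y^{i\eta}d\eta$. For a function $A$ of polynomial growth, define

$$A[\chi](x)=\int A(\eta)\check\chi(\eta)x^{i\eta}d\eta .$$

**Lemma 3.1.** *Let both triples satisfy (A2) and (A3). There exist $\tau_\ell\to+\infty$, positive numbers $e_\ell,\tilde e_\ell$ with $e_\ell=\tau_\ell^{\delta}\tilde e_\ell$, and entire functions $A,\tilde A$, not both zero and of polynomial growth in horizontal strips, such that for all $\chi\in\mathcal D$:*

*(i) $K(y^{i\tau_\ell}\chi)(x)=e_\ell\,x^{i\tau_\ell}\big(A[\chi](x)+o(1)\big)$, uniformly in $x>0$;*

*(ii) if $R_\ell$ are continuous functions on $(0,\infty)$ with $\|R_\ell\|\to0$ and $\|R_\ell\|_\infty$ bounded by a power of $\tau_\ell$, then*
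$$\int KR_\ell(x)\,x^{-i\tau_\ell}\chi(x)\,dx=o(e_\ell).$$

*The same holds for $\tilde K,\tilde e_\ell,\tilde A$.*

**Lemma 3.2.** *Let two equivalent triples satisfy (A3), and put $\omega=\lim_{t\to+\infty}t^{-\delta}\varphi_Y(t)/\varphi_{\tilde Y}(t)$. There is a linear map $W$ from $\mathcal D$ to the bounded continuous functions on $(0,\infty)$ such that*

$$\|K\psi\|_f=\|\tilde KW\psi\|_{\tilde f},\qquad\psi\in\mathcal D. \tag{3}$$

*For $\chi\in\mathcal D$, the function*
$$R_\tau=\tau^{-\delta}W(y^{i\tau}\chi)-\omega\,y^{i\tau-\delta}\chi$$
*satisfies $\|R_\tau\|\to0$ as $\tau\to+\infty$, and $\|R_\tau\|_\infty$ is bounded by a power of $\tau$.*

**Lemma 3.3.** *Let $A,B$ be entire, not both zero, and of polynomial growth on $\mathbb R$. Let $h\ge0$ be measurable and not almost everywhere zero. If $\int|A[\chi]|^2f=\int|B[\chi]|^2h$ for all $\chi\in\mathcal D$, then $h$ is a constant multiple of $f(\cdot/c)$ for some $c>0$.*

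**Proof of Theorem 3.1.** Take $\chi,\theta\in\mathcal D$, with $\theta$ supported in the open set $\{\tilde f>0\}$. By (A1), $\theta/\tilde f$ is bounded. By (3) and the Cauchy–Schwarz inequality,

$$\Big|\int\tilde KW(y^{i\tau_\ell}\chi)(x)\,x^{-i\tau_\ell}\theta(x)\,dx\Big|\le\|K(y^{i\tau_\ell}\chi)\|_f\,\|\theta/\tilde f\|_{\tilde f}.$$

On the left, substitute $W(y^{i\tau}\chi)=\tau^\delta(\omega y^{i\tau-\delta}\chi+R_\tau)$. Divide by $e_\ell=\tau_\ell^\delta\tilde e_\ell$ and let $\ell\to\infty$. Lemma 3.1(ii) removes the term in $R_\tau$, and Lemma 3.1(i) gives

$$\Big|\omega\int\tilde A[y^{-\delta}\chi]\,\theta\Big|\le\|A[\chi]\|_f\,\|\theta/\tilde f\|_{\tilde f}.$$

The functions $\theta/\tilde f$ are dense in $\mathbb L^2(\tilde f\,dx)$. Indeed, an element orthogonal to all of them is locally integrable on $\{\tilde f>0\}$ and vanishes there as a distribution. Hence

$$|\omega|\,\|\tilde A[y^{-\delta}\chi]\|_{\tilde f}\le\|A[\chi]\|_f .$$

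Exchanging the triples turns $(\delta,\omega)$ into $(-\delta,1/\omega)$. The exchanged inequality, applied to $y^{-\delta}\chi$, shows that equality holds.

The Mellin coefficient of $y^{-\delta}\chi$ is $\check\chi(\eta-i\delta)$. A shift of the contour therefore gives $\omega\tilde A[y^{-\delta}\chi]=x^{-\delta}B[\chi]$, where $B=\omega\tilde A(\cdot+i\delta)$. So Lemma 3.3 applies with $h=x^{-2\delta}\tilde f$. After replacing $(\tilde X,\tilde U)$ by $(\tilde X/c,c\tilde U)$, we obtain

$$x^{-2\tilde\gamma}\tilde f(x)=\text{const}\cdot x^{-2\gamma}f(x)\quad\text{a.e.} \tag{4}$$

If $\gamma=\tilde\gamma$, this means that $\tilde f=f$.

Suppose instead that (A4) holds. By Karamata's Abelian theorem, $p^\gamma\mathcal L_U(p)$ is bounded on $(0,\infty)$ and has a positive limit at $+\infty$. Put $H(t)=\log\int x^{t-2\gamma}f(x)dx$. Dominated convergence gives

$$\lim_{p\to+\infty}\log\frac{\Phi(p,p)}{\mathcal L(p)^2}=\log\frac{\mathbb EX^{-2\gamma}}{(\mathbb EX^{-\gamma})^2}=H(0)+H(2\gamma)-2H(\gamma).$$

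By (4), the limit for the second triple is $H(0)+H(2\tilde\gamma)-2H(\tilde\gamma)$. By (2), the two limits agree. Now $H$ is finite and strictly convex on $[0,2(\gamma\vee\tilde\gamma)]$, so $H(2t)-2H(t)$ is strictly increasing. Thus $\gamma=\tilde\gamma$, and again $\tilde f=f$.

For the last assertion, put $u_a=\mathbb EU^a$. Both $\Phi$ and $\tilde\Phi$ are now $C^\infty$ on $[0,\infty)^2$, and

$$\det\big(\partial_p^a\partial_q^b\Phi(0,0)\big)_{0\le a,b\le N}=(u_0\cdots u_N)^2\det(\mathbb EX^{a+b})_{0\le a,b\le N}.$$

By Leibniz' rule, the factor $w(p)w(q)$ multiplies this matrix on each side by a triangular matrix with unit diagonal. So the left side is the same for both triples. The determinant on the right is positive and is also the same, since $\tilde f=f$. Hence $u_N=\tilde u_N$ for all $N$. Bounded variables are determined by their moments, so $\tilde U\overset d=U$, and then $\tilde V\overset d=V$. □

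### 3.2. Multiplicative errors without regularity

Here we assume only the following.

**(B)** Either $\mathbb E\exp(Y^{1+\epsilon})<\infty$ for some $\epsilon>0$, or $\log U$ is bounded.

The second alternative allows every density $f$.

**Theorem 3.2.** *If two equivalent triples satisfy (B), then $\tilde V\overset d=V+b$ and $Y\overset d=\tilde Y+b$ for some real $b$. If $b=0$, then $\tilde X\overset d=cX$ and $\tilde U\overset d=U/c$ for some $c>0$.*

We have $b=0$ when $V$ and $\tilde V$ have the same finite mean or the same finite left endpoint. This also holds when 0 lies in the supports of both $Y$ and $\tilde Y$, as it does for $k$-monotone densities.

**Remark 3.1.** The proof shows that $w$ is the exponential of a polynomial. This idea comes from Gassiat et al. (2022), whose growth condition corresponds to $\epsilon>1$. Positivity allows us to reach every $\epsilon>0$, and to dispense with moments altogether when $\log U$ is bounded.

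### 3.3. The completely monotone case

If $U\sim\beta(1,k)$, then $kU$ converges in law to an exponential variable as $k\to\infty$. Identification is lost in this limit.

**Theorem 3.3.** *Let $U$ be exponential with mean 1, let $f$ be any density on $(0,\infty)$, and let $\lambda>0$. There exist variables $\tilde X\ge0$ and $G\ge0$, depending on $\lambda$, such that*

$$(XU_1+G_1,\,XU_2+G_2)\overset d=(\tilde XU_1,\,\tilde XU_2), \tag{5}$$

*where $G_1,G_2$ are copies of $G$ and all variables are independent. The support of $G$ contains 0, and $\tilde X$ is not distributed as $cX$ for any $c>0$.*

*If $f(x)=(2\pi)^{-1}\sqrt{4-(x-3)^2}$ on $[1,5]$ and $\lambda<1$, then $\tilde X$ has the density*
$$\tilde f(x)=f(x)/\big(1+\lambda^2-\lambda(x-3)\big).$$

*Proof.* We use the classical resolvent formula for rank one perturbations (see Donoghue (1965)). On $\mathbb L^2(f\,dx)$, consider the nonnegative self-adjoint operator $Tg=xg+\lambda\int gf$. Let the law of $\tilde X$ be its spectral measure at the constant function 1. Since $\mathcal L(p)=\mathbb E(1+pX)^{-1}$, we have, for $p\ge0$,

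$$(1+pT)^{-1}1=\frac{v(p)}{1+px},\qquad v(p)=\frac1{1+\lambda p\mathcal L(p)}.$$

Taking the scalar product of these vectors at $p$ and $q$ gives $\tilde\Phi(p,q)=v(p)v(q)\Phi(p,q)$.

The function $p\mathcal L(p)$ vanishes at 0, and its derivative $\mathbb E(1+pX)^{-2}$ is completely monotone. Hence $v$ is completely monotone, and by Bernstein's theorem it is the Laplace transform of some $G\ge0$. This proves (5). The bound $v(p)\ge1/(1+\lambda p)$ shows that 0 lies in the support of $G$.

Next, $1/\tilde{\mathcal L}(p)=1/\mathcal L(p)+\lambda p$. If $\tilde X\overset d=cX$, then $c\neq1$, and the function $1/\mathcal L(p)-\lambda p/(c-1)$ is invariant under $p\mapsto cp$. Being continuous at 0, it is constant. Then $X$ would be degenerate, which is false.

Finally, the Stieltjes transforms $\mathcal S(z)=\mathbb E(z-X)^{-1}$ satisfy $\tilde{\mathcal S}=\mathcal S/(1-\lambda\mathcal S)$. For the semicircle density, $\mathcal S$ extends continuously to the closed upper half-plane, where $|\mathcal S|\le1$. It is real on $\mathbb R\setminus[1,5]$, while $|\mathcal S(x)|=1$ and $2\Re\mathcal S(x)=x-3$ on $[1,5]$. Stieltjes inversion gives $\tilde f=f/|1-\lambda\mathcal S|^2$. □

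**Remark 3.2.** Any further independent noise can be added to both sides of (5). In the semicircle example, both triples satisfy (A1), (A3) and (A4) with $\gamma=1$, as well as the first sentence of (A2). After a change of unit, they also satisfy (B) with $\epsilon=0$. So the singularity in (A2) and the condition $\epsilon>0$ in (B) cannot be removed.

## 4. Estimation of $f$ when $U$ has the $\beta(1,k)$ distribution

From now on, $k\ge1$ is a known integer and the law of $V$ is unknown. Put $d=k\vee4$ and

$$u_j=\mathbb EU^j=\frac{j!\,k!}{(j+k)!},\qquad\mu_j=\mathbb EX^j,\qquad\nu_j=\mathbb EV^j .$$

We assume that $X$ and $V$ have moments of order $d$.

### 4.1. Preliminary formulas

The location of $V$ need not be known. Let $\kappa_{ab}$ be the joint cumulant of order $(a,b)$ of $(Z_1,Z_2)$. Note that $\kappa_{11}=u_1^2\operatorname{Var}X>0$.

**Proposition 4.1.** *We have*

$$\frac{\mu_1^2}{(k+1)^2}=\frac{3(k+2)^2\kappa_{22}-2(k+2)(k+3)\kappa_{31}+6k^2\kappa_{11}^2}{12k\,\kappa_{11}}. \tag{6}$$

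Starting from $\mu_1$, the binomial identities

$$\mathbb EZ_1^j=\sum_{l=0}^j\binom jlu_l\mu_l\nu_{j-l},\qquad\mathbb E[Z_1^j(Z_2-\nu_1)]=u_1\sum_{l=0}^j\binom jlu_l\mu_{l+1}\nu_{j-l} \tag{7}$$

yield $\nu_1,\mu_2,\nu_2,\dots,\mu_d,\nu_d$ in turn. The functions $\psi_j(t)=\mathbb E(X^je^{itZ_1})$ are then given by the triangular system

$$\mathbb E(Z_2^je^{itZ_1})=\sum_{l=0}^j\binom jlu_l\nu_{j-l}\psi_l(t),\qquad j\le d. \tag{8}$$

In particular, $\psi_0=\varphi_Z$. Wherever $\varphi_V\ne0$, the ratio $\psi_j/\psi_0$ equals

$$\rho_j(t)=\mathbb E(X^je^{itY})/\varphi_Y(t),$$

which does not involve the noise.

**Proposition 4.2.** *The function $\varphi_Y$ has no real zero, and for $t>0$,*

$$\varphi_X(t)=\sum_{j=0}^{k-1}\mu_j\frac{(it)^j}{j!}-\frac{(it)^{k-1}}{(k-1)!}\,\rho_k(t)\,a(t), \tag{9}$$

*where*

$$a(t)=\int_0^t\Big(\frac ut\Big)^{k-1}\big(\mu_1-i-\rho_1(u)\big)e^{E(u,t)}du, \tag{10}$$

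$$E(u,t)=i\rho_1(u)-i\rho_1(t)-\int_u^t(\rho_2-\rho_1^2-i\rho_1)(v)\,dv .$$

**Remark 4.1.** Without censoring, Kotlarski's identity reads $\varphi_X(t)=\exp(i\int_0^t\rho_1)$, so errors on $\rho_1$ are integrated over the whole of $[0,t]$. On the classes below, the kernel $e^{E(u,t)}$ decreases exponentially in $t-u$. This damping is the reason for the risk bound that follows.

### 4.2. Estimator and upper risk bound

Replace the law of $(Z_1,Z_2)$ by the empirical law in (6)–(8), taking the positive part in (6). This gives $\hat\mu_j$, $\hat\psi_j$ and $\hat\rho_j=\hat\psi_j/\hat\psi_0$. Insert them in (9)–(10), and let $\hat\varphi(t)$ be the point of the closed unit disc nearest to the result. Set $\hat\varphi(t)=0$ if a required denominator vanishes, and put $\hat\varphi(-t)=\overline{\hat\varphi(t)}$. Define

$$\hat f_m(x)=\frac1{2\pi}\int_{-m}^me^{-itx}\hat\varphi(t)\,dt,\qquad f_m(x)=\frac1{2\pi}\int_{-m}^me^{-itx}\varphi_X(t)\,dt .$$

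For $s>1/2$, let $\mathcal F(s,L)$ be the set of densities on $(0,\infty)$ such that

$$\int_{\mathbb R}(1+t^2)^s|\varphi_X(t)|^2dt\le L,\qquad\mathbb EX^{9d}\le L .$$

These are classical Sobolev balls on $\mathbb R$, and their elements vanish at 0. They differ from the Sobolev–Laguerre balls of Belomestny et al. (2016). For $r\geq0$, let $\mathcal V(r,L)$ be the set of noise laws such that

$$\mathbb E|V|^{9d}\le L,\qquad|\varphi_V(t)|\ge L^{-1}(1+|t|)^{-r}\quad\text{for all }t.$$

We call $m\in[1,n]$ *admissible* if $|\varphi_Z|\ge(\log n)^2/(2\sqrt n)$ on $[0,m]$.

**Theorem 4.1.** *Let $s>1/2$, $f\in\mathcal F(s,L)$, $\mathbb E|V|^{9d}\le L$ and $n\ge2$. For every admissible $m$,*

$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+\frac Cn\int_0^m\frac{(1+t)^{2k}}{|\varphi_V(t)|^2}\,dt,$$

*where $C$ depends only on $k,s,L$.*

**Corollary 4.1.** *For $m=n^{1/(2s+2k+2r+1)}$, uniformly over $\mathcal F(s,L)\times\mathcal V(r,L)$,*

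$$\mathbb E\|\hat f_m-f\|^2\le Cn^{-2s/(2s+2k+2r+1)} .$$

### 4.3. Lower bound

The next bound allows the estimator to use both measurements and both error laws.

**Theorem 4.2.** *Let $s>1/2$, let $r\ge1$ be an integer, and let $V$ have the known Gamma$(r,1)$ law. If $L$ is large enough, this law belongs to $\mathcal V(r,L)$, and for some $c>0$ and all large $n$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F(s,L)}\mathbb E\|\hat f-f\|^2\ge c\,n^{-2s/(2s+2k+2r+1)} .$$

### 4.4. Adaptive estimation

The cutoff can be selected without knowing $s$, $r$ or $L$, at the price of a logarithm. Let $\widehat{\mathcal M}$ consist of 0 and of the integers $1\le m\le n$ such that $|\hat\psi_0|\ge(\log n)^2/\sqrt n$ on $[0,m]$. Define

$$\hat m=\arg\min_{m\in\widehat{\mathcal M}}\big\{-\|\hat f_m\|^2+\operatorname{pen}(m)\big\},\qquad\operatorname{pen}(m)=\frac{(\log n)^3}n\int_0^m\frac{(1+t)^{2k-2}}{|\hat\psi_0(t)|^2}dt .$$

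**Theorem 4.3.** *For $s>1/2$, $r\ge0$ and $n\geq2$, uniformly over $\mathcal F(s,L)\times\mathcal V(r,L)$,*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\big((\log n)^3/n\big)^{2s/(2s+2k+2r+1)} .$$

## 5. Proofs

The values of constants $c,C>0$ in inequalities may change from line to line.

### 5.1. Proofs of the lemmas of Section 3.1

**Proof of Lemma 3.1.** By (A2) and a smooth cutoff, the law of $\log U$ splits as $\pi_1+\pi_2$. Here $\pi_1$ is supported in some $[-D,D]$, and $\pi_2$ has a smooth density with integrable derivatives. Put $\alpha_j(\tau)=\int e^{i\tau v}\pi_j(dv)$. Then $\alpha_2$ decreases faster than every power and $\alpha_1$ does not. Do the same for $\tilde U$, with a common $D$, and set

$$S(\tau)=(1+|\tau|)^\gamma|\alpha_1(\tau)|+(1+|\tau|)^{\tilde\gamma}|\tilde\alpha_1(\tau)| .$$

This function is even and continuous. Choose an integer $N>\gamma\vee\tilde\gamma$ and $t_\ell\to+\infty$ such that $t_\ell^NS(t_\ell)\to\infty$. Let $\tau_\ell$ maximize $S(\tau)(1+|\tau-t_\ell|)^{-N}$. From $1+|x+y|\le(1+|x|)(1+|y|)$, we get

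$$S(\tau_\ell+\eta)\le(1+|\eta|)^NS(\tau_\ell),\qquad(1+|\tau_\ell|)^NS(\tau_\ell)\ge t_\ell^NS(t_\ell)\to\infty .$$

Thus $|\tau_\ell|\to\infty$, and by evenness we may replace $\tau_\ell$ by $|\tau_\ell|$. Put

$$e_\ell=\tau_\ell^{-\gamma}S(\tau_\ell),\qquad\tilde e_\ell=\tau_\ell^{-\tilde\gamma}S(\tau_\ell).$$

Both exceed $\tau_\ell^{-2N}$ for large $\ell$.

The functions $A_\ell=\alpha_1(\tau_\ell+\cdot)/e_\ell$ and $\tilde A_\ell=\tilde\alpha_1(\tau_\ell+\cdot)/\tilde e_\ell$ are bounded by $(1+|\eta|)^{2N}$ on $\mathbb R$. Apply the maximum principle to the bounded functions $A_\ell(z)e^{\pm iDz}(z\pm i)^{-2N}$ in the upper and lower half-planes. It gives

$$|A_\ell(z)|\le C(1+|z|)^{2N}e^{D|\Im z|},$$

and likewise for $\tilde A_\ell$. By Montel's theorem, along a subsequence, $A_\ell\to A$ and $\tilde A_\ell\to\tilde A$ locally uniformly. The limits obey the same bound, and $|A(0)|+|\tilde A(0)|=1$.

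For (i), write

$$K(y^{i\tau}\chi)(x)=x^{i\tau}\int(\alpha_1+\alpha_2)(\tau+\eta)\,\check\chi(\eta)x^{i\eta}d\eta .$$

We have $|\alpha_2(\tau+\eta)|\le C\tau^{-2N-1}(1+|\eta|)^{2N+1}$, and $\check\chi$ is rapidly decreasing. Dominated convergence gives (i).

For (ii), put $\Theta(v)=e^v\chi(e^v)$. The integral to be bounded equals

$$\int R_\ell(e^v)e^{-i\tau_\ell v}(I_1+I_2)(v)\,dv,\qquad I_j(v)=\int\Theta(v-v')e^{i\tau_\ell v'}\pi_j(dv').$$

The function $I_1$ is supported in a fixed compact set. Fourier inversion of $\Theta$ and the bound on $A_\ell$ give $\|I_1\|_\infty=O(e_\ell)$. Its contribution is therefore $O(e_\ell\|R_\ell\|)=o(e_\ell)$. Repeated integration by parts in $v'$ gives $\|I_2\|_1=O(\tau_\ell^{-M})$ for every $M$. So its contribution is also $o(e_\ell)$. The second triple is treated identically. □

**Proof of Lemma 3.2.** By (A3), $(1+p)^\gamma\mathcal L(p)$ is bounded on the imaginary axis. It grows at most polynomially in the right half-plane, so it is bounded there by the Phragmén–Lindelöf principle. It is thus the Poisson integral of its boundary values. Consequently, for each $\sigma>0$, $t^\gamma\mathcal L(\sigma-it)$ has the same limit as $t^\gamma\varphi_Y(t)$ when $t\to+\infty$.

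Choose $\sigma>0$ such that $\mathcal L\tilde{\mathcal L}$ has no zero on the line $\Re p=\sigma$. Then $w_\sigma(t)=w(\sigma-it)$ is continuous, $w_\sigma(-t)=\overline{w_\sigma(t)}$, and $w_\sigma(t)\sim\omega t^\delta$ at $+\infty$.

For $\psi\in\mathcal D$, write $e^{\sigma y}\psi(y)=\int c_\psi(t)e^{ity}dt$ and define

$$W\psi(y)=e^{-\sigma y}\int w_\sigma(t)c_\psi(t)e^{ity}dt .$$

By conditional independence and Fubini's theorem,

$$\|K\psi\|_f^2=\mathbb E[\psi(Y_1)\overline{\psi(Y_2)}]=\iint c_\psi(t)\overline{c_\psi(t')}\,\Phi(\sigma-it,\sigma+it')\,dt\,dt'.$$

By (2), the last expression equals $\|\tilde KW\psi\|_{\tilde f}^2$. This is (3).

Now take $\psi=y^{i\tau}\chi$ and put $h_\tau=e^{\sigma y}\psi$. The norm $\|h_\tau\|$ does not depend on $\tau$. Let $J\subset(0,\infty)$ be a compact interval whose interior contains $1/y$ for all $y\in\operatorname{supp}\chi$. If $t/\tau\notin J$, the derivative of the phase $\tau\log y-ty$ has modulus at least $c(\tau+|t|)$ on $\operatorname{supp}\chi$. Integration by parts gives, for every $M$,

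$$|c_\psi(t)|\le C_M(\tau+|t|)^{-M},\qquad t/\tau\notin J. \tag{11}$$

Since $c_\psi$ is uniformly bounded, (11) implies the claim on $\|R_\tau\|_\infty$.

Fix $\epsilon>0$ and a polynomial $P$ with $|P(v)-\omega v^\delta|\le\epsilon$ on $J$. We have $\tau^{-\delta}w_\sigma(\tau v)\to\omega v^\delta$ uniformly on $J$. So (11) and Plancherel's formula give

$$\|\tau^{-\delta}e^{\sigma y}W\psi-P(-i\tau^{-1}\partial_y)h_\tau\|\le\epsilon\|h_\tau\|+o(1).$$

Direct differentiation shows that $\|P(-i\tau^{-1}\partial_y)h_\tau-P(1/y)h_\tau\|=O(1/\tau)$. Therefore $\limsup\|e^{\sigma y}R_\tau\|\le2\epsilon\|h_\tau\|$, and $\epsilon$ is arbitrary. □

**Proof of Lemma 3.3.** Apply the hypothesis to $\chi(\cdot/\lambda)$ and integrate with respect to $d\lambda/\lambda$. The theorems of Tonelli and Plancherel give

$$\int|A\check\chi|^2=\Big(\int h\Big)\int|B\check\chi|^2,$$

with $\infty\cdot0=0$. Hence neither $A$ nor $B$ is zero, and $\int h<\infty$. Absorbing a constant in $B$, we may assume that $\int h=1$.

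Put $\mathcal M_f(u)=\int x^{iu}f(x)dx$, and define $\mathcal M_h$ similarly. The functions $\check\chi$ are dense in the Schwartz space. By polarization,

$$A(\eta)\overline{A(\eta')}\,\mathcal M_f(\eta-\eta')=B(\eta)\overline{B(\eta')}\,\mathcal M_h(\eta-\eta'),\qquad\eta,\eta'\in\mathbb R.$$

In particular $|A|=|B|$ on $\mathbb R$, so $Q=A/B$ is analytic with modulus one there. Moreover,

$$\mathcal M_h(u)=\frac{Q(\eta+u)}{Q(\eta)}\mathcal M_f(u)\qquad\text{for all real }\eta,u.$$

For small $u$, $\mathcal M_f(u)\ne0$, so the ratio does not depend on $\eta$. Thus $Q'/Q$ is constant and $Q(\eta)=Q(0)c^{i\eta}$ for some $c>0$. It follows that $\mathcal M_h(u)=c^{iu}\mathcal M_f(u)$ for all $u$, so $h$ is the density of $cX$. □

### 5.2. Proof of Theorem 3.2

*Step 1: continuation of $w$.* There are constants $C_0,\kappa\ge1$ such that, for both triples,

$$\mathbb Ee^{RY_1-qY_2}\le Ce^{R^\kappa},\qquad R\ge1,\quad q\ge C_0R. \tag{12}$$

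Under the first alternative of (B), use $Ry\le y^{1+\epsilon}+R^{1+1/\epsilon}$. Under the second, use $Y_1\le C_0Y_2$.

For real $q\ge C_0R$, the function $G_q(p)=\Phi(p,q)/\mathcal L(q)$ is therefore holomorphic on $|p|<R$, with $G_q(0)=1$. By (2), $G_q=w\tilde G_q$ on the right half of this disc. Hence $w$ extends meromorphically to $\mathbb C$, and this identity holds on the whole disc.

*Step 2: $w$ has no zero or pole.* Suppose that $w(p_0)=0$. Then $\Phi(p_0,q)=0$ for all large $q$. Under (B), $\mathcal L_U$ is entire. Uniqueness of Laplace transforms gives

$$\mathbb E[\mathcal L_U(p_0X)\mathbf 1_{XU\in I}]=0\quad\text{for every bounded Borel set }I. \tag{13}$$

Let $\Lambda$ be the image of the complex measure $\mathcal L_U(p_0x)f(x)dx$ under the logarithm. It is nonzero, because $\mathcal L_U(p_0x)\ne0$ for almost every $x$. By (13), its convolution with the law of $\log U$ vanishes. We obtain a contradiction in each of three cases.

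* Under the first alternative of (B), $\Lambda$ is finite. By boundary uniqueness, $\mathbb EU^{i\tau}$ vanishes on no interval. Taking Fourier transforms gives $\Lambda=0$.
* If $\log U$ is bounded and $X$ is bounded away from 0, Titchmarsh's theorem gives $\Lambda=0$. This theorem states that two nonzero locally finite measures with supports bounded on the left have a nonzero convolution.
* If $\log U$ is bounded and 0 lies in the support of $X$, take $I=[0,\eta]$ with $\eta$ small. The event $\{XU\in I\}$ has positive probability, and $\Re\mathcal L_U(p_0X)>1/2$ on it. This contradicts (13).

Poles are excluded by symmetry. So $w=e^h$, with $h$ entire and $h(0)=0$.

*Step 3: $h$ is a polynomial.* Take $q=C_0R$. Since $\mathcal L(q)\ge ce^{-Cq}$, (12) bounds $\log|G_q|$ and $\log|\tilde G_q|$ above by $CR^\kappa$ on $|p|<R$. By Jensen's inequality, their means on the circle $|p|=R/2$ are nonnegative. So the means of their absolute values are $O(R^\kappa)$, and the same holds for $|\Re h|$. The $j$th Taylor coefficient of $h$ is then $O(R^{\kappa-j})$ for all large $R$. It vanishes for $j>\kappa$.

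*Step 4: $h$ is linear.* If $h$ had degree at least 2, we would have $\Re h(p)\le-c|p|^2$ for large $p$ in some sector strictly inside the right half-plane. As $|\tilde{\mathcal L}|\le1$, the same bound would hold for $\log|\mathcal L|$.

Apply the Poisson inequality to the nonpositive subharmonic function $\log|\mathcal L|$ on the disc $|p-R|\le R$. The Poisson kernel at $p=1$ is at least $1/(2R)$. A fixed fraction of the circle lies in the sector, at distance at least $cR$ from 0. Thus $\log\mathcal L(1)\le-cR$ for all large $R$, which is impossible.

Hence $w(p)=e^{-bp}$ with $b$ real. So $(Y_1,Y_2)\overset d=(\tilde Y_1+b,\tilde Y_2+b)$, and $\tilde V\overset d=V+b$.

*Step 5: the case $b=0$.* We conclude by Kotlarski's argument. The products $\mathbb EU^{i\eta}\,\mathbb EU^{i\eta'}\,\mathbb EX^{i(\eta+\eta')}$ agree for the two triples. Near 0, the continuous function $Q(\eta)=\mathbb EU^{i\eta}/\mathbb E\tilde U^{i\eta}$ therefore satisfies

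$$Q(\eta+\eta')=Q(\eta)Q(\eta'),\qquad Q(-\eta)=\overline{Q(\eta)}.$$

So $Q(\eta)=c^{i\eta}$ near 0. Both $U$ and $\tilde U$ have all moments, and boundary uniqueness gives $\tilde U\overset d=U/c$. Dividing by $\mathbb EU^{i\eta}$ on the dense set where it is nonzero gives $\tilde X\overset d=cX$. □

### 5.3. Proofs of Propositions 4.1 and 4.2

For $a,b\ge1$, the cumulants $\kappa_{ab}$ of $(Z_1,Z_2)$ are those of $(Y_1,Y_2)$. Put $x_j=u_1^j\mu_j$ and

$$P=\frac{u_2}{u_1^2}=\frac{2(k+1)}{k+2},\qquad Q=\frac{u_3}{u_1^3}=\frac{6(k+1)^2}{(k+2)(k+3)}.$$

Since $\mathbb EY_1^aY_2^b=u_au_b\mu_{a+b}$, the moment–cumulant formulas give $\kappa_{11}=x_2-x_1^2$ and

$$\begin{aligned}\kappa_{22}&=P^2x_4-4Px_1x_3-(P^2+2)x_2^2+(4P+8)x_1^2x_2-6x_1^4,\\ \kappa_{31}&=Qx_4-(Q+3P)x_1x_3-3Px_2^2+(6P+6)x_1^2x_2-6x_1^4.\end{aligned}$$

In $3(k+2)^2\kappa_{22}-2(k+2)(k+3)\kappa_{31}$, the terms in $x_4$ and $x_1x_3$ cancel. What remains is

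$$-6k^2x_2^2+12k(k+1)x_1^2x_2-6k(k+2)x_1^4=-6k^2\kappa_{11}^2+12k\,x_1^2\kappa_{11}.$$

This proves (6).

Let $\phi_k(t)=k!\sum_{j\ge0}(it)^j/(j+k)!$ be the characteristic function of $\beta(1,k)$, with $\phi_0(t)=e^{it}$. The series gives

$$t\phi_k'+k\phi_k=k+it\phi_k=k\phi_{k-1},\qquad e^{it}=\sum_{j<k}\frac{(it)^j}{j!}+\frac{(it)^k}{k!}\phi_k(t). \tag{14}$$

Define

$$a_j(t)=-\frac{it}k\,\mathbb E(X^je^{itY})=\mathbb E\big[X^{j-1}(1-\phi_{k-1}(tX))\big],\qquad a=a_0. \tag{15}$$

For $t\neq0$, we have $\Re a(t)>0$. So $\varphi_Y$ has no zero, and $a_j=\rho_ja$. The last identity of (14) gives (9). The first one gives

$$a_j'+\frac{k-1}ta_j=ia_{j+1}-i\mu_j,\qquad j=0,1 .$$

Subtract $\rho_1$ times the equation for $j=0$ from the equation for $j=1$. This yields

$$(\rho_2-\rho_1^2+i\rho_1')\,a=\mu_1-\rho_1 .$$

Adding this relation to the equation for $j=0$, we get

$$a'+\Big(\frac{k-1}t+i\rho_1'+\rho_2-\rho_1^2-i\rho_1\Big)a=\mu_1-i-\rho_1 .$$

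As $a(0)=0$, variation of constants gives (10). □

### 5.4. Proof of Theorem 4.1 and Corollary 4.1

In Steps 1–3, all constants depend only on $k,s,L$. We may assume that $n$ is large, because $\|\hat f_m-f_m\|^2\le2m$ always holds.

*Step 1: bounds that are uniform over the class.* By Sobolev embedding, the elements of $\mathcal F(s,L)$, extended by zero, are uniformly bounded and uniformly Hölder on $\mathbb R$. In particular, $f(x)\le Cx^\epsilon$ for some $\epsilon>0$. The Arzelà–Ascoli theorem, the moment bound and Fatou's lemma show that $\mathcal F(s,L)$ is compact for the norm $\int_0^\infty|f(x)|(x^{-1}+x^d)dx$.

The quantities $\mu_1$, $\operatorname{Var}X$, $\mu_{-1}$ and $\mu_1\mu_{-1}-1$ are continuous and positive on this set. They are thus bounded above and away from 0.

By (15) and the Riemann–Lebesgue lemma, $a_j(t)\to\mu_{j-1}$ as $t\to\infty$, for $j\le d$. The convergence is uniform over the class, since the $a_j(t)$ are equicontinuous functionals on a compact set. Also, $\varphi_Y(t)$ is continuous in $(f,t)$ and never zero. Consequently, for $t\ge0$,

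$$|\varphi_Y(t)|\ge\frac c{1+t},\qquad|\rho_j(t)|+|a(t)|\le C. \tag{16}$$

Moreover, $\Re(\rho_2-\rho_1^2-i\rho_1)$ converges uniformly to $(\mu_1\mu_{-1}-1)/\mu_{-1}^2$. Hence there is $c_0>0$ such that

$$\Re E(u,t)\le C-2c_0(t-u),\qquad0\le u\le t. \tag{17}$$

*Step 2: empirical errors.* Let $\Delta(t)$ be the largest absolute difference between empirical mean and expectation among the variables $Z_2^je^{itZ_1}$, $j\le d$, and $Z_1^aZ_2^b$, $a+b\le d$. Then $\mathbb E\Delta(t)^2\le C/n$. We claim that

$$\mathbb P(\Omega_n^c)\le Cn^{-2},\qquad\Omega_n=\Big\{\sup_{0\le t\le n}\Delta(t)\le\frac{\log n}{\sqrt n}\Big\}. \tag{18}$$

The envelope $T=(1+|Z_1|+|Z_2|)^d$ satisfies $\mathbb ET^9\le C$. Truncate the variables on $\{T\le n^{1/3}\}$. This alters the sample with probability $O(n^{-2})$ and the expectations by $O(n^{-8/3})$.

The truncated variables are bounded by $n^{1/3}$, have bounded variances, and are $n^{2/3}$-Lipschitz in $t$. At a fixed $t$, Bernstein's inequality bounds the probability of a deviation $\log n/(2\sqrt n)$ by $Ce^{-c(\log n)^2}$. A union bound over a grid of mesh $n^{-2}$ proves (18).

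*Step 3: stability of the formulas.* Work on $\Omega_n$, with $m$ admissible and $t\le m$. Then

$$\eta(t):=\Delta(t)/|\varphi_Z(t)|\le2/\log n .$$

By Step 1, the maps defined by (6)–(8) are uniformly Lipschitz near the true values. So $|\hat\mu_j-\mu_j|+|\hat\psi_j(t)-\psi_j(t)|\le C\Delta(t)$, and (16) gives $|\hat\rho_j(t)-\rho_j(t)|\le C\eta(t)$. For the plug-in exponent $\hat E$, this implies

$$|\hat E(u,t)-E(u,t)|\le C\Big(\eta(u)+\eta(t)+\int_u^t\eta\Big).$$

For large $n$, (17) then yields $\Re\hat E(u,t)\le C-c_0(t-u)$. Use $|e^z-e^{z'}|\le|z-z'|e^{\Re z\vee\Re z'}$ in (10), and then Fubini's theorem. With (9), we obtain

$$|\hat\varphi(t)-\varphi_X(t)|\le C(1+t)^{k-1}\Big(\eta(t)+\int_0^te^{-c_0(t-u)}\eta(u)\,du\Big).$$

Since $1+t\le(1+u)(1+t-u)$, Young's convolution inequality gives

$$\|\hat f_m-f_m\|^2\le C\int_0^m\frac{(1+t)^{2k-2}\Delta(t)^2}{|\varphi_Z(t)|^2}dt\quad\text{on }\Omega_n. \tag{19}$$

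Take expectations and use $\varphi_Z=\varphi_Y\varphi_V$ together with (16). The event $\Omega_n^c$ contributes at most $C/n$. The decomposition $\|\hat f_m-f\|^2=\|f-f_m\|^2+\|\hat f_m-f_m\|^2$ completes the proof of Theorem 4.1.

For the corollary, $|\varphi_Z|\ge cm^{-r-1}$ on $[0,m]$, and $2r+2<2s+2k+2r+1$. So the stated $m$ is admissible for large $n$. The squared bias is at most $Lm^{-2s}$, and the variance term is $O(m^{2k+2r+1}/n)$. □

### 5.5. Proof of Theorem 4.2

Put $b=k+r\ge2$ and $\varpi(z)=(1\wedge z)z^{r-1}e^{-z}$ for $z>0$. Given $X=x$, one measurement has density

$$g(z|x)=k!\,x^{-k}H_z(x),\qquad H_z(x)=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}f_V(z-y)\,dy .$$

Let $x\in[1,2]$. Restricting the integral to $y\le(1\wedge z)/2$ gives $g(z|x)\ge c\varpi(z)$. The derivatives of $H_z$ of order less than $k$ are $O(\varpi(z))$.

Next, $H_z^{(k)}(x)=f_V(z-x)$, which vanishes for $z<1$. The distribution $f_V^{(r)}$ is the sum of a unit mass at 0 and a function. For $z\ge1$ and $j\le r$, the function part of $f_V^{(j)}(z-x)$ is $O(z^{r-1}e^{-z})$. By Leibniz' rule, as measures in $x\in(1,2)$,

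$$\big|\partial_x^b[g(z_1|x)g(z_2|x)]\big|\le C\varpi(z_1)\varpi(z_2)\,(dx+\delta_{z_1}+\delta_{z_2}), \tag{20}$$

where $\delta_z$ is the Dirac mass at $z$.

Fix a density $f_0\in\mathcal D$ which is positive on $[1,2]$, and a nonzero real $\chi\in C_c^\infty(0,1)$. Let $N=\lceil n^{1/(2s+2b+1)}\rceil$, $h=1/N$, $x_l=1+lh$ and $I_l=[x_l,x_{l+1}]$. For $\theta\in\{0,1\}^N$, define

$$f_\theta(x)=f_0(x)+h^s\sum_{l=0}^{N-1}\theta_l\,\chi^{(b)}\Big(\frac{x-x_l}h\Big).$$

For large $n$, these are densities with $f_\theta\ge f_0/2$. For each integer $j\ge0$, the Sobolev norm of order $j$ of the perturbation is $O(h^{s-j})$. By interpolation, its norm of order $s$ is bounded. So $f_\theta\in\mathcal F(s,L)$ if $L$ is large enough.

Let $p_\theta$ be the density of $(Z_1,Z_2)$ under $f_\theta$. Then $p_\theta\ge c\varpi(z_1)\varpi(z_2)$. Suppose that $\theta$ and $\theta'$ differ only in coordinate $l$. Integrating by parts $b$ times and using (20), we get

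$$|p_\theta-p_{\theta'}|\le Ch^{s+b}\varpi(z_1)\varpi(z_2)\big(h+\mathbf 1_{I_l}(z_1)+\mathbf 1_{I_l}(z_2)\big).$$

The chi-square divergence of $p_\theta$ from $p_{\theta'}$ is therefore at most $Ch^{2s+2b+1}\le C/n$. That of the $n$-fold products is bounded.

Under such a bound for all neighbours, Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that every estimator of $\theta$ has maximal expected Hamming loss at least $cN$. Given $\hat f$, estimate $\theta_l$ by the nearer of the two candidates in $\mathbb L^2(I_l)$. Each wrong coordinate contributes at least $ch^{2s+1}$ to $\|\hat f-f_\theta\|^2$. The maximal risk is thus at least $ch^{2s}$. □

### 5.6. Proof of Theorem 4.3

Let $n$ be large and work on $\Omega_n$. For $m\in\widehat{\mathcal M}$, we have $|\hat\psi_0|/2\le|\varphi_Z|\le2|\hat\psi_0|$ on $[0,m]$. So every nonzero $m\in\widehat{\mathcal M}$ is admissible, and (19) gives

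$$4\|\hat f_m-f_m\|^2\le\operatorname{pen}(m),\qquad m\in\widehat{\mathcal M}. \tag{21}$$

The rest is the usual penalized contrast argument, as in Belomestny et al. (2016). Among functions $g$ with spectrum in $[-m,m]$, the contrast $\|g\|^2-2\langle g,\hat f_n\rangle$ is minimal at $\hat f_m$, where it equals $-\|\hat f_m\|^2$. For $m\in\widehat{\mathcal M}$ and $m'=m\vee\hat m$, the definition of $\hat m$ therefore gives

$$\|\hat f_{\hat m}-f\|^2\le\|f_m-f\|^2+\operatorname{pen}(m)-\operatorname{pen}(\hat m)+2\langle\hat f_{\hat m}-f_m,\hat f_{m'}-f_{m'}\rangle .$$

By $2xy\le x^2/4+4y^2$ and (21), the last term is at most

$$\tfrac12\|\hat f_{\hat m}-f\|^2+\tfrac12\|f_m-f\|^2+\operatorname{pen}(m)+\operatorname{pen}(\hat m).$$

Hence $\|\hat f_{\hat m}-f\|^2\le3\|f-f_m\|^2+4\operatorname{pen}(m)$.

Choose $m=\lfloor(n/(\log n)^3)^{1/(2s+2k+2r+1)}\rfloor$. On $[0,m]$, we have $|\varphi_Z|\ge cm^{-r-1}\ge2(\log n)^2/\sqrt n$. So $m\in\widehat{\mathcal M}$ on $\Omega_n$, and

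$$\operatorname{pen}(m)\le C(\log n)^3m^{2k+2r+1}/n .$$

Together with the bias bound $Lm^{-2s}$, this gives the stated rate on $\Omega_n$. On $\Omega_n^c$, the loss is $O(n)$, and its contribution is $O(1/n)$ by (18). □
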